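\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,fullpage}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{fact}{Fact}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{myexample}{Example}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\tr}{\operatorname{tr}}

\title{The Minimal Growth Rate of Continuous-Time Switched Linear Systems:\\ A Hautus Test for State Feedback and Undecidability for Output Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the best exponential rate that locally Lipschitz state feedback can guarantee for a continuous-time linear system switching arbitrarily among finitely many modes. To each finite Markov chain on the convex hull of the modes we associate a time-invariant pair, and we prove that the best rate is the supremum of the real parts of the uncontrollable eigenvalues of these pairs. The formula covers mode-independent feedback and, once each mode is given its own input, mode-dependent feedback. It yields a rate-preserving reduction of the system, and it shows that both rates are computable to any precision from rational data. We then determine the best rate for mode-dependent dynamic output feedback, for locally Lipschitz controllers whose state is bounded on bounded time intervals uniformly in the switching. This rate cannot be approximated: no algorithm distinguishes the systems that such controllers stabilize arbitrarily fast from those that they cannot stabilize at all. A planar example is solved exactly.
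\end{abstract}

\section{Introduction}
Let $A_j\in\R^{n\times n}$, $B_j\in\R^{n\times m}$ and $C_j\in\R^{n_y\times n}$ be given for $j\in\mathcal M:=\{1,\dots,M\}$. This paper concerns the continuous-time switched control system
\begin{equation}\label{eq:sys}
\dot x(t)=A_{\sigma(t)}x(t)+B_{\sigma(t)}u(t),\qquad y(t)=C_{\sigma(t)}x(t),\qquad t\ge0.
\end{equation}
The signal $\sigma$ belongs to the set $\mathcal S$ of piecewise constant maps from $[0,\infty)$ to $\mathcal M$, and the designer has no influence on it. The quantity of interest is the \emph{minimal growth rate}, the best exponent that feedback can guarantee against all such signals.

In discrete time, this quantity was introduced in \cite{Hu17} as a controlled version of the joint spectral radius, and was bounded there by means of norms and seminorms. An exact hierarchy of LMI conditions for stabilizability is given in \cite{Lima25}, and \cite{Lima26} shows that controllers with memory bring no advantage. The starting point of the present work is \cite{source}. There, the discrete-time systems of rate zero are identified by a subspace recursion, and a normal form preserving the rate is derived.

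In continuous time, stabilizability is equivalent to the existence of a polyhedral control Lyapunov function \cite{Bla95,BMS07}, which provides upper bounds on the rate. Linear switching compensators are characterized in \cite{BMM09}, and sufficient conditions for accelerated convergence are given in \cite{LPE26}. Lower bounds are harder to obtain, since they must hold for every feedback. The theorems of alternatives in \cite{MDH23}, for instance, concern discrete time and exclude one class of Lyapunov functions. Sampling does not resolve the difficulty. Gains are not bounded a priori, and a known controllable mode can be steered to the origin within any sampling period.

Two extreme cases are classical. Without switching, the rate is the largest real part of an uncontrollable eigenvalue, found by the Hautus test \cite{Hau69}. Without inputs, it is determined by periodic signals, through the Berger--Wang formula \cite{BW92,Jun09}. When both are present, periodic signals no longer suffice: Section~\ref{sec:ex} gives a system that is controllable along every periodic signal and is not stabilizable.

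Our main result is that finite Markov chains take their place. A chain whose states are labeled by convex combinations of the modes defines a time-invariant pair, which we call a \emph{lift}. We prove that the Hautus test, applied to all lifts, gives exactly the minimal growth rate under locally Lipschitz state feedback (Theorems~\ref{thm:MI} and~\ref{thm:MD}). Thus every rate below the optimum is ruled out by a finite algebraic identity. To our knowledge, no complete family of finite certificates of this kind was available. We deduce a normal form, and we prove that the rate can be computed to any precision from rational data (Theorem~\ref{thm:comp}). Exact comparison with a threshold is undecidable even without inputs \cite{SLL26}.

We then consider output feedback with known mode, for the dynamic controllers of Definition~\ref{def:rates}. The minimal growth rate is the maximum of the state-feedback rate and an observation rate (Theorem~\ref{thm:sep}). Kalman duality fails between these two rates, and the second one is not computable. For rational data, no algorithm can tell whether the output-feedback rate is $-\infty$ or $1$, even when $B_j=I$ (Theorem~\ref{thm:undec}). In discrete time, by contrast, observability along all switching paths is decidable \cite{BE03}.

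Section~\ref{sec:prel} fixes the definitions. The Hautus test is proved in Section~\ref{sec:hautus}, and its structural and algorithmic consequences in Section~\ref{sec:acr}. Section~\ref{sec:out} treats output feedback. An example and some open questions are given in Sections~\ref{sec:ex} and~\ref{sec:concl}.

\medskip\noindent\textbf{Notation:} The Euclidean norm is $\|\cdot\|$, its closed unit ball is $\Ball$, and $L:=\max_j\|A_j\|$. The simplex of probability vectors in $\R^M$ is $\Delta$. For $w\in\Delta$ we set $A(w):=\sum_jw_jA_j$ and $B(w):=\sum_jw_jB_j$. The support function of a compact set $D$ is $\nu_D(x):=\max_{q\in D}q^\top x$. Piecewise constant signals are right-continuous and have finitely many jumps on bounded intervals. A \emph{generator} is a square matrix with nonnegative off-diagonal entries and zero row sums. We use $\sup\emptyset=\log0=-\infty$.

\section{Preliminaries}\label{sec:prel}
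Rates are written as exponents. The value $-\infty$ therefore corresponds to the rate zero of \cite{source}.

\begin{defn}\label{def:rates}
A controller \emph{attains} $\alpha\in\R$ if there is $c>0$ such that the closed-loop solutions satisfy
\begin{equation}\label{eq:rate}
\|x(t)\|\le c\,e^{\alpha t}\|x(0)\|,\qquad t\ge 0,
\end{equation}
for all $x(0)\in\R^n$ and $\sigma\in\mathcal S$. We consider three classes of controllers, in which all maps are locally Lipschitz:
\begin{enumerate}
\item \emph{mode-independent state feedback}, $u=\varphi(x)$;
\item \emph{mode-dependent state feedback}, $u=\varphi_\sigma(x)$;
\item \emph{mode-dependent output feedback}, $\dot z=g_\sigma(z,y)$, $u=\psi_\sigma(z,y)$. Here $z$ has any finite dimension and a fixed initial value $z_0$. For each $x(0)$, we require $z$ to be bounded on bounded time intervals, uniformly in $\sigma$.
\end{enumerate}
The infima of the rates attained in these classes are the \emph{minimal growth rates} $\alpha_*^I$, $\alpha_*^D$ and $\alpha_*^O$. The system is \emph{stabilizable} in a class if the corresponding rate is negative, and \emph{arbitrarily fast stabilizable} if it is $-\infty$.
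\end{defn}

Fast switching approximates convex combinations of the modes. We use the standard chattering lemma, which follows from the continuity of control-affine systems under weak convergence of bounded inputs \cite[Theorem 1]{Son98}.

\begin{fact}\label{fact:relax}
Let $F_1,\dots,F_M$ be locally Lipschitz vector fields and let $w:[0,T]\to\Delta$ be measurable. Every solution of $\dot\zeta=\sum_jw_j(t)F_j(\zeta)$ on $[0,T]$ is a uniform limit of solutions of $\dot\zeta=F_{\sigma(t)}(\zeta)$, $\sigma\in\mathcal S$, with the same initial value.
\end{fact}

Lower bounds will be proved for a much larger class of controllers, acting on the \emph{relaxed system}
\begin{equation}\label{eq:relaxed}
\dot x=A(w(t))x+B(w(t))u,\qquad w(t)\in\Delta.
\end{equation}

\begin{defn}
A \emph{causal controller} for \eqref{eq:relaxed} assigns a locally integrable input to each $x(0)$ and each piecewise constant $w$. For a given $x(0)$, two signals that agree on $[0,t)$ must receive inputs that agree almost everywhere on $[0,t]$. The controller attains $\alpha$ if \eqref{eq:rate} holds, with one constant $c$, for all $x(0)$ and $w$.
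\end{defn}

A causal controller may use the present and past values of $w$. It need not be continuous in any sense, and no uniform bound is imposed on its inputs. By Fact~\ref{fact:relax}, a feedback $\varphi$ that attains $\alpha$ for \eqref{eq:sys} defines a causal controller that attains $\alpha$ for \eqref{eq:relaxed}.

Upper bounds will come from a known construction \cite{GC86,Bla95}, which we recall with its proof.

\begin{defn}
A polytope $\mathcal K=\conv\{\pm x_1,\dots,\pm x_r\}$ with nonempty interior is \emph{$\alpha$-contractive} if there are $h>0$ and $u_1,\dots,u_r\in\R^m$ such that
\[
x_i+h\big((A_j-\alpha I)x_i+B_ju_i\big)\in\mathcal K\qquad\text{for all } i \text{ and all } j\in\mathcal M.
\]
\end{defn}

\begin{lemma}\label{lem:poly}
Let $\mathcal K$ be $\alpha$-contractive, and let $\nu$ be the norm with unit ball $\mathcal K$. There is a Lipschitz, piecewise linear, positively homogeneous map $\varphi$ with the following property. If $w$ is piecewise constant, $d$ is piecewise continuous and $\dot x=A(w)x+B(w)\varphi(x)+d$, then
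\[
e^{-\alpha t}\nu(x(t))\le\nu(x(0))+\int_0^te^{-\alpha s}\nu(d(s))\,ds.
\]
In particular, $\varphi$ attains $\alpha$.
\end{lemma}
\begin{proof}
Triangulate the boundary of $\mathcal K$ without adding vertices. Assign to each vertex $\pm x_i$ the input $\pm u_i$, and extend linearly on the cone over each simplex. This defines $\varphi$. Set $f_w(x):=(A(w)-\alpha I)x+B(w)\varphi(x)$. By convexity, $\nu(x+tf_w(x))\le\nu(x)$ for $0\le t\le h$. The function $\bar x=e^{-\alpha t}x$ solves $\dot{\bar x}=f_w(\bar x)+e^{-\alpha t}d$. Hence $\frac{d}{dt}\nu(\bar x)\le e^{-\alpha t}\nu(d)$ almost everywhere.
\end{proof}

\section{A Hautus Test for the Minimal Growth Rate}\label{sec:hautus}
This section gives the exact formula for state feedback. We prove it for mode-independent controllers and then obtain the mode-dependent version by enlarging the input.

\subsection{Mode-Independent Case}
\begin{defn}
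Let $w^1,\dots,w^r\in\Delta$ and let $\Pi=(\pi_{ik})\in\R^{r\times r}$ be a generator. The associated \emph{lift of order $r$} is the pair
\[
\mathbf A=\diag\big(A(w^1),\dots,A(w^r)\big)+\Pi^\top\otimes I_n,\qquad
\mathbf B=\diag\big(B(w^1),\dots,B(w^r)\big).
\]
We denote by $\Lambda^I$ the set of $\lambda\in\mathbb C$ such that $\operatorname{rank}\,[\,\mathbf A-\lambda I\ \ \mathbf B\,]<rn$ for some lift, of any order $r$.
\end{defn}

The lift describes the first moments of \eqref{eq:relaxed} when $w$ is a Markov chain on the labels $w^i$ with generator $\Pi$, see \cite{CFT13}. Explicitly, $\lambda\in\Lambda^I$ means that there are a lift and vectors $q_1,\dots,q_r\in\mathbb C^n$, not all zero, with
\begin{equation}\label{eq:cert}
A(w^i)^\top q_i+\sum_{k\ne i}\pi_{ik}(q_k-q_i)=\lambda q_i,\qquad B(w^i)^\top q_i=0,\qquad i=1,\dots,r.
\end{equation}
If $\lambda$ is real, the $q_i$ can be taken real. The next observation is a convenient way to produce solutions of \eqref{eq:cert}.

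\begin{fact}\label{fact:H}
Let $q_1,\dots,q_r\in\R^n\setminus\{0\}$ and $H\in\R^{r\times r}$ satisfy $A(w^i)^\top q_i=\sum_kH_{ik}q_k$ and $B(w^i)^\top q_i=0$ for all $i$. Then every real
$\lambda\le\min_i\big(H_{ii}-\sum_{k\ne i}|H_{ik}|\big)$
is an uncontrollable eigenvalue of a lift of order $2r$.
\end{fact}
\begin{proof}
Use the vectors $\pm q_i$, both with label $w^i$. With $d_i:=H_{ii}-\sum_{k\ne i}|H_{ik}|-\lambda\ge0$, we have
\[
A(w^i)^\top q_i+\sum_{k\ne i}|H_{ik}|\big(-\sgn(H_{ik})q_k-q_i\big)+\tfrac12d_i(-q_i-q_i)=\lambda q_i.
\]
These identities and their negatives have the form \eqref{eq:cert}.
\end{proof}

We first show that every element of $\Lambda^I$ limits the attainable rate.

\begin{lemma}\label{lem:weak}
If a causal controller for \eqref{eq:relaxed} attains $\alpha$, then $\re\lambda\le\alpha$ for all $\lambda\in\Lambda^I$.
\end{lemma}
\begin{proof}
Suppose that \eqref{eq:cert} holds with $\re\lambda>\alpha$. Along a closed-loop solution, set
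\[
z_i(t):=\re\big(e^{-\lambda t}q_i^\top x(t)\big),\qquad Z(t):=\max_iz_i(t).
\]
After multiplying all $q_i$ by a common complex scalar, we can choose $x(0)$ so that $Z(0)=1$. By \eqref{eq:rate}, there is $c'$ such that $Z(t)\le c'e^{(\alpha-\re\lambda)t}$ for every signal $w$. Fix $T$ at which this bound is less than $1/2$. Put $\pi:=\max_i|\pi_{ii}|$ and fix $\delta>0$ with $\pi\delta T\le1/2$. On any interval where $w=w^i$ and $Z\le z_i+\delta$, equation \eqref{eq:cert} gives
\begin{equation}\label{eq:drift}
\dot z_i=-\sum_{k\ne i}\pi_{ik}(z_k-z_i)\ge-\pi\delta,
\end{equation}
whatever the input.

We construct a signal by hysteresis. Let $t_0=0$, and suppose that $w$ has been chosen on $[0,t_l)$. By causality, $x$ is determined on $[0,t_l]$. Choose $i_l$ with $z_{i_l}(t_l)=Z(t_l)$ and continue $w$ with the constant value $w^{i_l}$. Let $t_{l+1}\in(t_l,\infty]$ be the first time at which $Z=z_{i_l}+\delta$. If it is finite, retain $w$ on $[0,t_{l+1})$ and repeat.

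By \eqref{eq:drift}, $Z(t_l)\ge1+l\delta-\pi\delta t_l$. Since $Z\le c'$, there is $l$ with $t_l\le T<t_{l+1}$. For the signal built at that step, $Z(T)\ge z_{i_l}(T)\ge1-\pi\delta T\ge1/2$. This contradicts the choice of $T$.
\end{proof}

The converse is the main step. We construct a compact set of covectors, in the spirit of extremal norms and seminorms \cite{Bar88,Hu17}. Each of its extreme points turns out to annihilate some $B(w)$. We then pass to finitely many covectors by a rescaling, which preserves this property exactly.

\begin{lemma}\label{lem:strong}
If there is no $\alpha$-contractive polytope, then $(-\infty,\alpha)\subseteq\Lambda^I$.
\end{lemma}
\begin{proof}
Replacing $A_j$ by $A_j-\alpha I$, we may assume that $\alpha=0$.

\emph{Step 1: a fixed point for the dual Euler scheme.} For a nonempty, compact, convex, symmetric set $D\subseteq\Ball$ and $h\in(0,1)$, define
\begin{align*}
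\Gamma(D)&:=\Big\{\sum_jw_j\big(q_j,\,A_j^\top q_j,\,B_j^\top q_j\big)\ :\ w\in\Delta,\ q_1,\dots,q_M\in D\Big\},\\
\mathcal T_hD&:=\{q+ha\ :\ (q,a,0)\in\Gamma(D)\}.
\end{align*}
Both sets are compact, convex and symmetric, and both are monotone in $D$. The map $\Gamma$ is continuous for the Hausdorff distance. If $(q,a,b)\in\Gamma(D)$, then $q\in D$ and $\|a\|\le L$. Since $\Gamma(D)$ is compact and convex, the minimax theorem gives
\begin{equation}\label{eq:minimax}
\nu_{\mathcal T_hD}(x)=\max_{(q,a,b)\in\Gamma(D)}\ \inf_{u}\big[(q+ha)^\top x+hb^\top u\big]
=\inf_u\max_j\nu_D\big(x+h(A_jx+B_ju)\big).
\end{equation}
The sequence defined by $D^0=\Ball$ and $D^{k+1}=\Ball\cap(\mathcal T_hD^k+h^2\Ball)$ is non-increasing. By compactness, its intersection $D_h$ satisfies
\begin{equation}\label{eq:fixed}
D_h=\Ball\cap(\mathcal T_hD_h+h^2\Ball)\supseteq h^2\Ball.
\end{equation}

We claim that $D_h$ contains a unit vector. Otherwise the convex set $\mathcal T_hD_h+h^2\Ball$, which contains $0$, does not meet the unit sphere, and so it equals $D_h$. By \eqref{eq:minimax}, the norm $\nu:=\nu_{D_h}\le\|\cdot\|$ then satisfies
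\[
\inf_u\max_j\nu\big(x+h(A_jx+B_ju)\big)=\nu(x)-h^2\|x\|\le(1-h^2)\nu(x).
\]
Any symmetric polytope lying between $\{\nu\le1-h^2/2\}$ and $\{\nu\le1\}$ is then $0$-contractive, contrary to the assumption. This proves the claim.

By Blaschke's selection theorem, $D_h$ converges along a sequence $h\to0$ to a compact, convex, symmetric set $D\neq\{0\}$. Let $W$ be the span of $D$, and let $\|\cdot\|_D$ be the norm on $W$ with unit ball $D$.

\emph{Step 2: the extreme points of $D$.} Let $q$ be an extreme point of $D$ and let $s>0$. For each $h$ in the sequence, choose $p_0\in D_h$ so that $p_0\to q$ as $h\to0$. By \eqref{eq:fixed}, we can choose successively $p_l\in D_h$, $a_l$ and $e_l\in\Ball$ with
\[
p_{l-1}=p_l+ha_l+h^2e_l,\qquad(p_l,a_l,0)\in\Gamma(D_h),\qquad l=1,\dots,N:=\lceil s/h\rceil.
\]
The average $(\bar p,\bar a,0)$ of these $N$ triples lies in $\Gamma(D_h)$, and
\[
\|\bar p-p_0\|\le Nh(L+h),\qquad p_0-Nh\,\bar a\in D_h+Nh^2\Ball.
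\]
Letting $h\to0$ along a subsequence, we obtain $(q^s,a^s,0)\in\Gamma(D)$ with
\begin{equation}\label{eq:tangent}
\|q^s-q\|\le Ls,\qquad q-sa^s\in D.
\end{equation}
In particular $a^s\in W$. Along a sequence $s\to0$, the vectors $a^s$ converge to some $a\in W$, and $(q,a,0)\in\Gamma(D)$. Write this triple as in the definition of $\Gamma(D)$, with weights $w$. Since $q=\sum_jw_jq_j$ is extreme, $q_j=q$ whenever $w_j>0$. Therefore
\[
a=A(w)^\top q,\qquad B(w)^\top q=0.
\]

\emph{Step 3: a finite family.} Fix $\varepsilon>0$. For $q$, $a$ and $w$ as above, choose $s$ with $\|a^s-a\|_D<\varepsilon$ and put $t:=s/(1+\varepsilon s)$. By \eqref{eq:tangent},
\[
\|q-t(a+\varepsilon q)\|_D=\frac{\|q-sa\|_D}{1+\varepsilon s}\le\frac{1+s\|a^s-a\|_D}{1+\varepsilon s}<1.
\]
Since the inequality is strict, there is $\kappa>1$ such that $\tilde q:=\kappa q$ satisfies
\begin{equation}\label{eq:inflate}
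\tilde q-t\big(A(w)+\varepsilon I\big)^\top\tilde q\in D,\qquad B(w)^\top\tilde q=0.
\end{equation}
Here $w$, $t$ and $\kappa$ depend on $q$, and no uniformity is needed.

For each unit vector $x\in W$, the value $\nu_D(x)>0$ is attained at an extreme point $q$, and then $\tilde q^\top x>\nu_D(x)$. Thus the open sets $\{x:\tilde q^\top x>\nu_D(x)\}$ cover the unit sphere of $W$. Take a finite subcover, with data $(\tilde q_i,w^i,t_i)$, $i=1,\dots,r$. Comparing support functions on $W$ gives $D\subseteq\conv\{\tilde q_1,\dots,\tilde q_r\}$. By \eqref{eq:inflate}, there are $c_{ik}\ge0$ with $\sum_kc_{ik}=1$ and
\[
\tilde q_i-t_i\big(A(w^i)+\varepsilon I\big)^\top\tilde q_i=\sum_kc_{ik}\tilde q_k.
\]
This is \eqref{eq:cert} with $\lambda=-\varepsilon$ and $\pi_{ik}=c_{ik}/t_i$ for $k\ne i$.
\end{proof}

The three lemmas combine into the main result.

\begin{thm}\label{thm:MI}
For every system \eqref{eq:sys},
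\[
\alpha_*^I=\sup\{\re\lambda:\lambda\in\Lambda^I\}.
\]
Moreover:
\begin{enumerate}[label=(\roman*)]
\item every real $\lambda<\alpha_*^I$ is an uncontrollable eigenvalue of some lift;
\item for every $\alpha>\alpha_*^I$ there is an $\alpha$-contractive polytope, so $\alpha$ is attained by a piecewise linear feedback;
\item no causal controller for \eqref{eq:relaxed} attains a rate $\alpha<\alpha_*^I$.
\end{enumerate}
\end{thm}
\begin{proof}
Denote the supremum by $\bar\lambda$. Fact~\ref{fact:relax} and Lemma~\ref{lem:weak} give $\bar\lambda\le\alpha_*^I$, and the zero feedback gives $\alpha_*^I\le L$. If $\alpha>\bar\lambda$, then $(-\infty,\alpha)\not\subseteq\Lambda^I$, so Lemma~\ref{lem:strong} provides an $\alpha$-contractive polytope. By Lemma~\ref{lem:poly}, $\alpha_*^I\le\alpha$. This proves the formula and (ii), and (iii) follows from Lemma~\ref{lem:weak}. For (i), take $\alpha\in(\lambda,\alpha_*^I)$. By Lemma~\ref{lem:poly} no polytope is $\alpha$-contractive, so Lemma~\ref{lem:strong} applies.
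\end{proof}

\begin{rem}
The system is therefore stabilizable by mode-independent feedback if and only if there is $\varepsilon>0$ such that $[\,\mathbf A-\lambda I\ \ \mathbf B\,]$ has full row rank for every lift and every $\lambda$ with $\re\lambda\ge-\varepsilon$. Item (ii) recovers the polyhedral characterization of \cite{Bla95}. Item (iii) extends the equivalence of gain-scheduled and robust state feedback \cite{Bla00} to all causal controllers.
\end{rem}

The formula also has a probabilistic form. Let $\theta$ be a Markov chain with generator $\Pi$ and labels $w^1,\dots,w^r$, and consider \eqref{eq:relaxed} with $w(t)=w^{\theta(t)}$. Its \emph{mean-square rate} is the infimum of the $\alpha$ for which some linear feedback $u=K_{\theta}x$ and some $c>0$ give $\mathbb E\|x(t)\|^2\le ce^{2\alpha t}\|x(0)\|^2$ for all $t$, $x(0)$ and $\theta(0)$.

\begin{cor}
The rate $\alpha_*^I$ is the supremum of the mean-square rates over all finite labeled Markov chains.
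\end{cor}
\begin{proof}
Under $u=K_\theta x$, the vector of moments $\big(\mathbb E[x(t)\mathbf 1_{\theta(t)=i}]\big)_i$ solves the linear equation with matrix $\mathbf A+\mathbf B\diag(K_i)$. Its norm is at most $(\mathbb E\|x(t)\|^2)^{1/2}$, and its initial values span $\R^{rn}$. Hence the mean-square rate is at least the real part of every uncontrollable eigenvalue of the lift. By Theorem~\ref{thm:MI}, the supremum is at least $\alpha_*^I$.

Conversely, fix a chain and $\alpha>\alpha_*^I$. Consider the jump system with matrices $F_i=A(w^i)-\alpha I$ and $G_i=B(w^i)$. By the finite-horizon linear-quadratic theory \cite[Chapter 4]{CFT13}, the least value of $\mathbb E\int_0^T(\|x\|^2+\|u\|^2)\,dt$ over adapted inputs, starting from $(x_0,i)$, is $x_0^\top P_i(T)x_0$, where
\[
\dot P_i=F_i^\top P_i+P_iF_i+\sum_k\pi_{ik}P_k+I-P_iG_iG_i^\top P_i,\qquad P_i(0)=0.
\]
The matrices $P_i(T)$ are non-decreasing in $T$. They are bounded, since the feedback of Lemma~\ref{lem:poly} for a rate in $(\alpha_*^I,\alpha)$ makes $x$ and $u$ decay exponentially, uniformly over the paths of $\theta$. They therefore converge to an equilibrium with $P_i\succ0$. With $K_i=-G_i^\top P_i$, the quantity $\mathbb E[x^\top P_\theta x]$ is non-increasing. Undoing the shift, the mean-square rate is at most $\alpha$.
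\end{proof}

\subsection{Mode-Dependent Case}
Give each mode its own input by setting
\[
\tilde B_j:=[\,0\ \cdots\ 0\ \ B_j\ \ 0\ \cdots\ 0\,]\in\R^{n\times Mm},
\]
with $B_j$ in the $j$th block. Then $\tilde B(w)=[\,w_1B_1\ \cdots\ w_MB_M\,]$. Define $\Lambda^D$ in the same way as $\Lambda^I$, with $\tilde B_j$ in place of $B_j$. The second condition in \eqref{eq:cert} now reads $B_j^\top q_i=0$ for all $j$ with $w^i_j>0$.

\begin{thm}\label{thm:MD}
For every system \eqref{eq:sys}, $\alpha_*^D=\sup\{\re\lambda:\lambda\in\Lambda^D\}$. Items (i)--(iii) of Theorem~\ref{thm:MI} hold with $\alpha_*^D$ and $\tilde B_j$ in place of $\alpha_*^I$ and $B_j$.
\end{thm}
\begin{proof}
If $\varphi$ stacks $\varphi_1,\dots,\varphi_M$, then $\tilde B_j\varphi=B_j\varphi_j$. Thus $\alpha_*^D$ is the mode-independent rate of the pairs $(A_j,\tilde B_j)$, to which Theorem~\ref{thm:MI} applies.
\end{proof}

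\begin{rem}
Convex combinations are needed even when the mode is known. For $\dot x_1=\pm x_2$, $\dot x_2=u$, every lift whose labels are vertices of $\Delta$ is controllable. However, $w=(\frac12,\frac12)$ and $q=(1,0)^\top$ show that $0\in\Lambda^D$.
\end{rem}

\section{Normal Form and Computability}\label{sec:acr}
We now use the Hautus test to remove the part of the state that does not affect the rate, as \cite[Theorem 3]{source} does in discrete time. Define
\[
E_0=\{0\},\qquad E_{k+1}=\bigcap_{w\in\Delta}\big(E_k+A(w)E_k+\mathrm{Im}(B(w))\big).
\]
These subspaces are non-decreasing, and the sequence is constant once two consecutive terms agree. Hence $E_{n+1}=E_n$.

\begin{thm}\label{thm:normal}
\begin{enumerate}
\item The following are equivalent: $\alpha_*^I=-\infty$; every lift of order at most $2n$ is controllable; $E_n=\R^n$.
\item If $E_n\ne\R^n$, choose coordinates $x=(\eta,\xi)$ with $E_n=\{\xi=0\}$, and partition $A_j$ and $B_j$ accordingly. Then $\alpha_*^I$ equals the mode-independent minimal growth rate of
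\begin{equation}\label{eq:reduced}
\dot\xi=A^{\xi\xi}_\sigma\xi+A^{\xi\eta}_\sigma\eta+B^\xi_\sigma u,
\end{equation}
in which $(\eta,u)$ is regarded as the input.
\end{enumerate}
Both statements hold for $\alpha_*^D$ when $B_j$ is replaced by $\tilde B_j$ throughout.
\end{thm}
\begin{proof}
Let $q_1,\dots,q_r$ satisfy \eqref{eq:cert}, and suppose that they all annihilate $E_k$. By the first equation, so does $A(w^i)^\top q_i$. Then $q_i$ annihilates $E_k+A(w^i)E_k+\mathrm{Im}(B(w^i))$, which contains $E_{k+1}$. By induction, every $q_i$ annihilates $E_n$.

If $E_n=\R^n$, it follows that $\Lambda^I=\emptyset$. All lifts are then controllable, and $\alpha_*^I=-\infty$ by Theorem~\ref{thm:MI}.

Suppose that $E_n\ne\R^n$. Since $E_{n+1}=E_n$, the space $E_n^\perp$ is spanned by the subspaces $(E_n+A(w)E_n+\mathrm{Im}(B(w)))^\perp$, $w\in\Delta$. Choose a basis $q_1,\dots,q_r$ of $E_n^\perp$ from their union, with corresponding labels $w^i$. Then $B(w^i)^\top q_i=0$ and $A(w^i)^\top q_i\in E_n^\perp$. By Fact~\ref{fact:H}, some lift of order $2r\le2n$ is uncontrollable, so $\alpha_*^I>-\infty$. This proves the first statement.

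In the coordinates $(\eta,\xi)$, every solution of \eqref{eq:cert} has the form $q_i=(0,\bar q_i)$. For such vectors, \eqref{eq:cert} reads
\[
A^{\xi\xi}(w^i)^\top\bar q_i+\sum_{k\ne i}\pi_{ik}(\bar q_k-\bar q_i)=\lambda\bar q_i,\qquad
\big[\,A^{\xi\eta}(w^i)\ \ B^\xi(w^i)\,\big]^\top\bar q_i=0.
\]
This is \eqref{eq:cert} for system \eqref{eq:reduced}, so the two rates agree by Theorem~\ref{thm:MI}. The mode-dependent case follows as in Theorem~\ref{thm:MD}.
\end{proof}

Since there are now finite certificates on both sides of the rate, it can be computed.

\begin{thm}\label{thm:comp}
There is an algorithm that, given rational matrices $A_j$, $B_j$ and a rational $\varepsilon>0$, decides whether $\alpha_*^I=-\infty$ and otherwise returns a rational $a$ with $a\le\alpha_*^I\le a+\varepsilon$. The same holds for $\alpha_*^D$.
\end{thm}
\begin{proof}
First-order sentences over the real field with rational coefficients are decidable \cite{Tar51}. By Theorem~\ref{thm:normal}, the condition $\alpha_*^I=-\infty$ is such a sentence. If it is false, enumerate the pairs $(a,r)$ with $a$ rational and $r\ge1$ an integer. For each pair, decide the following two sentences:
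\begin{itemize}
\item $a$ is an uncontrollable eigenvalue of a lift of order at most $r$;
\item some polytope $\conv\{\pm x_1,\dots,\pm x_r\}$ is $(a+\varepsilon)$-contractive.
\end{itemize}
Stop when both are true. Then $a\le\alpha_*^I\le a+\varepsilon$. The search terminates because, by Theorem~\ref{thm:MI}, every rational $a\in(\alpha_*^I-\varepsilon,\alpha_*^I)$ passes both tests for large $r$. For $\alpha_*^D$, use $\tilde B_j$.
\end{proof}

\section{Output Feedback}\label{sec:out}
We first identify the additional limitation caused by partial measurements, and then show that it cannot be computed.

\subsection{Separation of the Rates}
\begin{defn}
An absolutely continuous function $\xi$ on an interval is \emph{silent} if there is a measurable $w$ with values in $\Delta$ such that, almost everywhere,
\[
\dot\xi=A(w)\xi\qquad\text{and}\qquad w_jC_j\xi=0\quad\text{for all }j\in\mathcal M.
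\]
Let $b(T)$ be the supremum of $\|\xi(T)\|$ over the silent $\xi$ on $[0,T]$ with $\|\xi(0)\|\le1$. The \emph{observation rate} is
\[
\beta_*:=\lim_{T\to\infty}\frac{\log b(T)}{T}=\inf_{T>0}\frac{\log b(T)}{T}.
\]
\end{defn}
The limit exists and equals the infimum because $b$ is submultiplicative and $b(T)\le e^{LT}$.

\begin{fact}\label{fact:compact}
Let $\dot\xi_k=A(w^k(t))\xi_k+v_k$ on $[0,T]$, with $w^k$ measurable and $\xi_k(0)$ bounded. If
$\int_0^T\big(\|v_k\|^2+\sum_jw_j^k\|C_j\xi_k\|^2\big)dt\to0$,
then a subsequence of $(\xi_k)$ converges uniformly to a silent trajectory.
\end{fact}
\begin{proof}
By Gronwall's inequality, the $\xi_k$ are bounded and equicontinuous. Extract a subsequence along which $\xi_k\to\xi$ uniformly and $w^k\to w$ weakly-$*$. The limit $w$ takes values in $\Delta$. Passing to the limit in the integral equation gives $\dot\xi=A(w)\xi$, and likewise $\int_0^T\sum_jw_j\|C_j\xi\|^2dt=0$.
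\end{proof}

The upper bound in the next theorem uses the Kalman--Bucy filter and the classical argument for its stability under uniform detectability; see \cite{AM81} for the discrete-time version.

\begin{thm}\label{thm:sep}
For every system \eqref{eq:sys}, $\alpha_*^O=\max\{\alpha_*^D,\beta_*\}$. In particular, $\alpha_*^O=-\infty$ if and only if $\Lambda^D=\emptyset$ and the only silent trajectory on $[0,\infty)$ is zero.
\end{thm}
\begin{proof}
\textbf{Lower bound.} Let an output feedback attain $\alpha$, and consider
\begin{equation}\label{eq:relaxedloop}
\dot x=\sum_jw_j\big(A_jx+B_j\psi_j(z,C_jx)\big),\qquad\dot z=\sum_jw_jg_j(z,C_jx),\qquad z(0)=z_0.
\end{equation}
By Fact~\ref{fact:relax} and the bounds in Definition~\ref{def:rates}, its solutions exist for all time and satisfy \eqref{eq:rate}. The inputs $(\psi_j(z,C_jx))_j$ thus define a causal controller for the relaxed system with matrices $\tilde B_j$. By Theorem~\ref{thm:MD}, $\alpha\ge\alpha_*^D$.

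Now let $\xi$ be silent on $[0,T]$, with weights $w$. By \eqref{eq:rate}, the solution of \eqref{eq:relaxedloop} with $x(0)=0$ has the form $(0,z)$. Since $C_j\xi=0$ wherever $w_j>0$, the pair $(\xi,z)$ also solves \eqref{eq:relaxedloop}. Hence $b(T)\le ce^{\alpha T}$ for all $T$, and $\alpha\ge\beta_*$.

\textbf{Upper bound.} Let $\alpha>\max\{\alpha_*^D,\beta_*\}$ and put $\bar A_j:=A_j-\alpha I$. Choose $T$ and $\kappa$ with $e^{-\alpha T}b(T)<\kappa<1$. For a solution of $\dot\xi=\bar A_\sigma\xi+v$, write $J(t):=\int_0^t(\|v\|^2+\|C_\sigma\xi\|^2)\,ds$. We claim that there is $c_0$, independent of $\sigma$, $v$ and $\xi(0)$, such that
\[
\|\xi(T)\|\le\kappa\|\xi(0)\|+c_0J(T)^{1/2}.
\]
Otherwise there are solutions with $\|\xi_k(T)\|=1$, $\|\xi_k(0)\|\le1/\kappa$ and $J_k(T)\to0$. Applying Fact~\ref{fact:compact} to $e^{\alpha t}\xi_k$ gives $e^{\alpha T}\le b(T)/\kappa$, a contradiction. Iterating the claim, and using Gronwall's inequality on the last incomplete interval, we find $c_1>0$ with
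\begin{equation}\label{eq:detect}
\|\xi(t)\|^2\le c_1\big(\|\xi(0)\|^2+J(t)\big),\qquad t\ge0.
\end{equation}

Let $S$ solve
\[
\dot S=-S\bar A_\sigma-\bar A_\sigma^\top S-S^2+C_\sigma^\top C_\sigma,\qquad S(0)=I.
\]
With $v=S\xi$, differentiation gives $\xi(t)^\top S(t)\xi(t)=\|\xi(0)\|^2+J(t)$. Since $\xi(t)$ can be any vector, \eqref{eq:detect} implies $S\succeq I/c_1$ as long as $S$ exists. Moreover,
\[
\tfrac{d}{dt}\tr S\le2(L+|\alpha|)\tr S-\tfrac1n(\tr S)^2+\max_j\tr(C_j^\top C_j).
\]
Hence $S$ exists for all time, and $S$ and $P:=S^{-1}$ are bounded uniformly in $t$ and $\sigma$.

Take $\varphi_1,\dots,\varphi_M$ from Theorem~\ref{thm:MD} and Lemma~\ref{lem:poly}, for the rate $\alpha$. Consider the controller with state $(\hat x,P)$ given by $u=\varphi_\sigma(\hat x)$ and
\begin{align*}
\dot{\hat x}&=A_\sigma\hat x+B_\sigma u+PC_\sigma^\top(y-C_\sigma\hat x),&\hat x(0)&=0,\\
\dot P&=\bar A_\sigma P+P\bar A_\sigma^\top+I-PC_\sigma^\top C_\sigma P,&P(0)&=I.
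\end{align*}
The weighted error $\zeta:=e^{-\alpha t}(x-\hat x)$ satisfies
\[
\tfrac{d}{dt}\,\zeta^\top S\zeta=-\|S\zeta\|^2-\|C_\sigma\zeta\|^2\le-\zeta^\top S\zeta/c_1.
\]
So $\|\zeta(t)\|\le\sqrt{c_1}\,e^{-t/(2c_1)}\|x(0)\|$. Lemma~\ref{lem:poly}, applied to $\hat x$ with $d=e^{\alpha t}PC_\sigma^\top C_\sigma\zeta$, bounds $e^{-\alpha t}\|\hat x(t)\|$ by a constant times $\|x(0)\|$. The controller thus belongs to the third class of Definition~\ref{def:rates} and attains $\alpha$.

For the last statement, a nonzero silent trajectory on $[0,\infty)$ gives $b(T)\ge e^{-LT}$ for all $T$, so $\beta_*>-\infty$. Conversely, if $\beta_*>-\infty$, there are silent trajectories of every length starting on the unit sphere. Fact~\ref{fact:compact} and a diagonal argument give one on $[0,\infty)$.
\end{proof}

\subsection{Undecidability}
\begin{thm}\label{thm:undec}
Consider the systems \eqref{eq:sys} with rational matrices, $B_j=I$ for all $j$, a common output matrix, and $\alpha_*^O\in\{-\infty,1\}$. The dimensions and the number of modes are part of the input. No algorithm decides which of the two values $\alpha_*^O$ takes.
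\end{thm}

Call a Turing machine \emph{immortal} if it runs forever from some state and some two-sided infinite tape, whose content is arbitrary. Hooper \cite{Hoo66} proved that immortality is undecidable. The following lemma transfers this to a differential inclusion. Its first step is the usual piecewise affine encoding of a machine, which was combined with Hooper's theorem in \cite{BBKT01}.

\begin{lemma}\label{lem:TM}
From a Turing machine one can compute a finite union $\mathcal Z$ of rational polytopes in $\R^8\times\R^8$ with the following properties.
\begin{enumerate}[label=(\roman*)]
\item If the machine is immortal, there is a continuous, piecewise affine $p$ on $[0,\infty)$ with $(p,\dot p)\in\mathcal Z$ almost everywhere. On each affine piece, $(p,\dot p)$ stays in one polytope.
\item If the inclusion $\dot p\in\conv\{v:(p,v)\in\mathcal Z\}$ has a solution on $[0,\infty)$, the machine is immortal.
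\end{enumerate}
\end{lemma}
\begin{proof}
Let the states be $1,\dots,N$ and the symbols $0,\dots,k-1$. Put $I_a:=[\frac{2a}{2k},\frac{2a+1}{2k}]$. Assign a word to each $\ell\in[0,1]$ as follows. If $\ell\in I_a$, its word is $a$ followed by the word of $2k\ell-2a$. If $\ell$ lies in no $I_a$, its word is empty. Every infinite word $a_1a_2\dots$ is the word of $\sum_i2a_i(2k)^{-i}$. The map $\ell\mapsto(\ell+2a)/(2k)$ prepends the symbol $a$, and its inverse removes it.

A point $\omega=(s/N,\ell,\ell')\in[0,1]^3$ encodes the state $s$, the tape to the left of the head, and the tape from the head to the right. On each box $\{s/N\}\times I_{a}\times I_{a'}$ on which the machine does not halt, one step is a rational affine map into $[0,1]^3$. Let $G$ be the union of the graphs of these maps. An infinite run gives an infinite sequence with $(\omega_l,\omega_{l+1})\in G$ for all $l$. Conversely, along such a sequence neither word ever becomes empty and the machine never halts. Completing any finite initial word with zeros then gives an infinite run.

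Let $\Sigma_1,\dots,\Sigma_4$ be the closed sides of the unit square in cyclic order, with oriented unit tangents $\tau_1,\dots,\tau_4$. Write $p=(\gamma,\omega,\omega')\in\R^2\times[0,1]^3\times[0,1]^3$. Let $\mathcal Z$ consist of the pairs $(p,\dot p)$ such that, for some $i$, we have $\gamma\in\Sigma_i$, $\dot\gamma=\tau_i$, and the conditions of phase $i$ below:
\[
\begin{array}{lll}
i=1:&\dot\omega=0,&\dot\omega'\in[-1,1]^3;\\
i=2:&\dot\omega=\dot\omega'=0,&(\omega,\omega')\in G;\\
i=3:&\dot\omega'=0,&\dot\omega\in[-1,1]^3;\\
i=4:&\dot\omega=\dot\omega'=0,&\omega=\omega'.
\end{array}
\]

Given an infinite sequence $(\omega_l)$ as above, let $\gamma$ travel around the square at unit speed. During the $l$th turn, move $\omega'$ linearly from $\omega_l$ to $\omega_{l+1}$ in phase 1, and do the same with $\omega$ in phase 3. This proves (i).

For (ii), the component $\gamma$ of a solution is a Lipschitz curve on the boundary of the square. At almost every time at which $\gamma$ equals a given corner, $\dot\gamma=0$. Since $0$ is not a convex combination of two adjacent tangents, these times form a null set. The arc-length coordinate of $\gamma$ therefore has derivative $1$ almost everywhere, and the four phases follow one another cyclically. Let $(\omega_l,\omega_l')\in G$ be the value of $(\omega,\omega')$ during phase 2 of the $l$th turn. The next four phases force $\omega_{l+1}=\omega_l'$. Hence the machine is immortal.
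\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:undec}]
Let $\mathcal Z_1,\dots,\mathcal Z_R$ be the polytopes of Lemma~\ref{lem:TM}. We use the state
\[
x=(\rho,p,\eta_1,\dots,\eta_R)\in\R\times\R^8\times(\R^8)^R
\]
and the output $y=(\eta_1,\dots,\eta_R)$. For each $l$ and each vertex $(p_j,v_j)$ of $\mathcal Z_l$, introduce a mode $j$, with $\dot x=A_jx$ given by
\[
\dot\rho=0,\qquad\dot p=\rho v_j,\qquad\dot\eta_l=p-\rho p_j,\qquad\dot\eta_{l'}=0\quad(l'\ne l).
\]
Let $\mathcal M_l$ be the set of modes introduced for $\mathcal Z_l$. These sets are disjoint. A trajectory is silent if and only if all $\eta_l$ vanish, $\rho$ is constant, and for some measurable $w$, almost everywhere,
\begin{equation}\label{eq:silent}
\dot p=\rho\sum_jw_jv_j,\qquad\sum_{j\in\mathcal M_l}w_j(p-\rho p_j)=0\quad(l=1,\dots,R).
\end{equation}
Summing over $l$ gives $p=\rho\sum_jw_jp_j$. A nonzero silent trajectory thus has $\rho\ne0$, and we may scale it so that $\rho=1$. Its norm then stays between $1$ and a constant depending only on $\mathcal Z$.

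Put $W_l:=\sum_{j\in\mathcal M_l}w_j$. When $W_l>0$, equation \eqref{eq:silent} shows that $\big(p,\,W_l^{-1}\sum_{j\in\mathcal M_l}w_jv_j\big)\in\mathcal Z_l$. Hence $p$ solves the inclusion of Lemma~\ref{lem:TM}(ii). Conversely, take $p$ as in Lemma~\ref{lem:TM}(i). On each affine piece, write the two endpoints of $(p,\dot p)$ as convex combinations of the vertices of the relevant polytope, and interpolate the weights. This gives \eqref{eq:silent} with $\rho=1$.

A nonzero silent trajectory on $[0,\infty)$ therefore exists exactly when the machine is immortal. In that case, the bounds on the norm give $\beta_*=0$. Otherwise $\beta_*=-\infty$, as shown in the proof of Theorem~\ref{thm:sep}. Finally, replace $A_j$ by $A_j+I$, which adds $1$ to $\beta_*$, and take $B_j=I$, so that $\alpha_*^D=-\infty$. By Theorem~\ref{thm:sep}, $\alpha_*^O=1$ if the machine is immortal, and $\alpha_*^O=-\infty$ otherwise. Hooper's theorem completes the proof.
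\end{proof}

\section{Illustrative example}\label{sec:ex}
We use the Hautus test to compute both state-feedback rates of a planar system exactly.

\begin{myexample}
Let
\[
A_1=A_2=A=\begin{bmatrix}0&0\\1&0\end{bmatrix},\qquad B_1=\begin{bmatrix}1\\1\end{bmatrix},\qquad B_2=\begin{bmatrix}1\\-1\end{bmatrix}.
\]
With $s=w_1-w_2\in[-1,1]$, the kernel of $B(w)^\top$ is spanned by $q(s):=(-s,1)^\top$, and $A^\top q(s)=(1,0)^\top$. We claim that
\[
\alpha_*^I=-\mu\approx-0.639,\quad\text{where }2\mu=1+e^{-2\mu},\qquad\text{and}\qquad\alpha_*^D=-1/\sqrt2\approx-0.707.
\]

For the lower bound on $\alpha_*^I$, put $\delta=2/r$ and $q_i=(1+\mu\delta)^{-i}q(-1+i\delta)$ for $i=0,\dots,r$. Then
\[
A^\top q_i=\frac{q_i-(1+\mu\delta)q_{i+1}}{\delta}\quad(i<r),\qquad A^\top q_r=\frac{(1+\mu\delta)^{-r}q_0-q_r}{2}.
\]
By Fact~\ref{fact:H}, $\alpha_*^I\ge\min\{-\mu,\,-\frac12-\frac12(1+2\mu/r)^{-r}\}$, which tends to $-\mu$ as $r\to\infty$.

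For the upper bound, let a real $\lambda$ satisfy \eqref{eq:cert} with $q_k=c_kq(s_k)$. Choose $i$ maximizing $|c_i|e^{\mu s_i}$, and set $x=\sgn(c_i)(-\mu,\,1-\mu s_i)^\top$. The equation for $\mu$ implies $|1+\mu\tau|\le e^{\mu\tau}$ for all $\tau\ge-2$. Hence
\[
|q_k^\top x|=|c_k|\,|1+\mu(s_k-s_i)|\le|c_i|=q_i^\top x\qquad\text{for all }k.
\]
Multiplying \eqref{eq:cert} by $x^\top$ gives $\lambda|c_i|\le q_i^\top Ax=-\mu|c_i|$. By Theorem~\ref{thm:MI}(i), $\alpha_*^I\le-\mu$.

In the mode-dependent case, every $q_k$ is a multiple of $q(1)$ or of $q(-1)$. Fact~\ref{fact:H}, applied to $q(1)$ and $(1+\sqrt2)q(-1)$, gives $\alpha_*^D\ge-1/\sqrt2$. The reverse inequality follows from the preceding argument, with $\mu$ replaced by $1/\sqrt2$ and the weight $e^{\mu s}$ by $(1+\sqrt2)^{s/2}$.

The number $\mu$ is transcendental by the Hermite--Lindemann theorem. The supremum over the lifts of a given order is algebraic or $-\infty$, by quantifier elimination. Lifts of unbounded order are therefore needed for this system.

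No signal fixed in advance detects these rates. A nonzero solution of $\dot q=-A^\top q$ with $B(w(t))^\top q(t)=0$ requires $s(t)=t+\text{const}$ almost everywhere. For every measurable $w$, system \eqref{eq:relaxed} is thus controllable on every interval longer than $2$. This remains true when $A$ is replaced by $A+I$, but then $\alpha_*^I$ and $\alpha_*^D$ are both positive.

Finally, consider the transposed system, with matrices $A^\top$ and $C_j=B_j^\top$. A silent trajectory satisfies $\dot\xi_1=\xi_2$, $\dot\xi_2=0$ and $|\xi_1|=|\xi_2|$, so it is zero. The observation rate of the transposed system is $-\infty$, whereas both state-feedback rates of the original system are finite.
\end{myexample}

\section{Conclusions}\label{sec:concl}
Under locally Lipschitz state feedback, the minimal growth rate of a continuous-time switched linear system is given by the Hautus test on its lifts. Finite Markov chains play the role that periodic signals play for autonomous systems, and the rate can be computed to any precision from rational data. Under the mode-dependent output feedback of Definition~\ref{def:rates}, the rate also depends on the silent trajectories, and it cannot be approximated by any algorithm.

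Several questions remain open. The proof of Lemma~\ref{lem:strong} does not bound the order of the lift needed for a given precision, so Theorem~\ref{thm:comp} comes without a complexity estimate. We do not know whether Theorem~\ref{thm:undec} holds in a fixed dimension. Output feedback with an unknown mode is not covered by the present results.

\end{document}
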